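\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Limits of Constant Step-Size Sampling with Taylor Approximated Metropolis Adjustments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a posterior density is hard to evaluate, as in decentralized Bayesian learning, one can keep a constant step size and build the Metropolis test from derivatives of the potential. We show how little this can achieve in the worst case. Consider any sampler with step size $\epsilon\gtrsim d^{-1/2}$ in dimension $d$ that sees all derivatives of the potential at its states and proposals, but no values. Up to logarithms of the dimension and the run length, its error is at least $\min\{1,\epsilon^2\sqrt d\}$ in total variation and $\epsilon^3\sqrt d$ in Wasserstein distance. This holds with unlimited memory, at condition number three, and with any fixed number of bounded derivatives. Both rates are attained with no adjustment, the first by a Langevin step from an exact sample and the second by the Heun chain. As a consequence, a Taylor adjusted Langevin chain needs $\widetilde\Omega(d)$ iterations to reach accuracy $d^{-1/2}$ from a warm start, while the true Metropolis chain needs $\widetilde O(\sqrt d)$. The bounds follow from a nearly tight inequality for arbitrary adaptive algorithms, which limits how far the output can lie from the points that were queried.
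\end{abstract}

\section{Introduction}

Langevin and Hamiltonian Monte Carlo (HMC) methods sample a posterior $\pi_U\propto e^{-U}$ on $\R^d$ by discretizing a dynamics that preserves it. The simplest of them takes the form
\begin{equation}\label{eq:chain}
y^t=\omega^t-\tfrac{\epsilon^2}{2}\nabla U(\omega^t)+\epsilon p^t,\qquad p^t\sim\mathcal N(0,I),\qquad \omega^{t+1}\in\{\omega^t,y^t\}.
\end{equation}
Accepting every proposal gives the unadjusted Langevin algorithm, which is biased. The Metropolis test removes the bias at constant step size, but it requires the number $U(y^t)-U(\omega^t)$.

When the data are spread over a network, no agent can evaluate this number alone. Kungurtsev, Cobb, Javidi and Jalaian~\cite{source} replace it by a second order Taylor expansion, whose terms the agents track by gossip. They bound the distance to the centralized chain by powers of $\epsilon$ multiplied by factors that grow exponentially in time, and they leave the convergence of the chain itself open. Related devices are used when only a score function is available: Taylor expansions~\cite{aloui}, the trapezoidal rule~\cite{sjoberg} and Simpson's rule~\cite{remy,lam}. One may hope that a higher order expansion, a longer memory or a better acceptance rule would recover the accuracy of the true Metropolis test.

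In this paper we prove that none of these changes can do so. Every constant step-size method that uses only derivatives has worst-case error
\[
\widetilde\Omega\big(\min\{1,\epsilon^2\sqrt d\}\big)\ \text{ in total variation},\qquad
\widetilde\Omega\big(\epsilon^3\sqrt d\big)\ \text{ in Wasserstein distance},
\]
as soon as $\epsilon\gtrsim d^{-1/2}$. For smaller steps the error remains polynomial in $\epsilon$. The result covers arbitrary acceptance rules, tracking, leapfrog trajectories and predictor-corrector schemes. The cause is a constraint on all algorithms that do without values: to be accurate, they must sometimes query close to their own output, at every scale. This explains the role of the random evaluation points in the high-accuracy gradient-only samplers of~\cite{fors,lam}.

The closest earlier lower bounds that we know concern particular algorithms. Oscillating product potentials bound the performance of the Metropolis-adjusted Langevin algorithm (MALA)~\cite{chewi,wu}. Chen, Chewi, Lu and Zhang~\cite{heun} use such a potential to show that the Wasserstein bias of the Heun scheme has order exactly $\epsilon^3\sqrt d$. Its third derivative diverges as $\epsilon\to0$, and their argument analyzes the update formula. We obtain the same rate, up to logarithms, for all constant step-size schemes at once and with bounded higher derivatives. The bound of Cao, Lu and Wang~\cite{cao} covers a class of algorithms, but concerns approximation of paths rather than laws. General lower bounds on queries or rounds appear in~\cite{query,zhou,dogariu}. At constant accuracy those cannot be polynomial in $d$, since subpolynomially many first order queries suffice for well-conditioned targets~\cite{openai}.

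The proof has three ingredients. First, we hide information about $U$ in the heights of flat-topped bumps, in the tradition of lower bounds for quadrature~\cite{bakhvalov}. Second, each bump is a ball in a random projection of logarithmic dimension, a geometry used for hashing by Andoni and Indyk~\cite{andoni}. This keeps the derivatives small while making distant points nearly independent. Third, the bumps form a Poisson process, and we generate it together with a sample from the target, as in planting arguments~\cite{planting}. The analysis then reduces to comparing two Poisson distributions.

\subsection{Background and Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or multilinear form, and $W_1\le W_2$ for the Wasserstein distances. An integer $r\ge2$ is fixed throughout.

\begin{assumption}
The potential belongs to the class $\mathcal U_r$ of $C^\infty$ functions with
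\[
|\nabla U(0)|\le\sqrt d,\qquad \tfrac12I\preceq\nabla^2U\preceq\tfrac32I,\qquad \|\nabla^jU\|\le1\quad(3\le j\le r).
\]
\end{assumption}

The analysis in~\cite{source} assumes bounded second and third derivatives, so its setting contains $\mathcal U_3$. Constants $c,C>0$ depend only on $r$, and $d$ exceeds such a constant. An integer $N\ge d$ bounds the number of queries. We set
\[
k=\lceil 5r\log N\rceil
\]
and assume $k\le d/2$, which allows $N$ to be exponential in $d$. A tilde on $O$ or $\Omega$ hides powers of $k$.

\section{Sampling without Density Evaluations}

A \emph{derivative-only sampler} receives a random seed and an independent exact sample $x_0\sim\pi_U$, which it is free to ignore. It chooses points $x_1,\dots,x_N$ adaptively and receives the entire sequence $(\nabla^jU(x_i))_{j\ge1}$ at each. It then outputs a point $Y$. Its rules are arbitrary measurable functions of what it has received. Its errors are
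\[
\delta=\sup_{U\in\mathcal U_r}\TV(\Law(Y),\pi_U),\qquad
\delta_W=\sup_{U\in\mathcal U_r}W_1(\Law(Y),\pi_U).
\]
We introduce two notions, isolation and step size, and then describe the hard potentials.

\subsection{Isolated Outputs}

\begin{definition}
The output is \emph{$R$-isolated} if $|Y-x_0|\ge R$ and no query satisfies
\[
\frac{R}{60k}<|Y-x_i|<R.
\]
We write $\rho(R)$ for the infimum over $U\in\mathcal U_r$ of the probability of this event.
\end{definition}

Queries at $Y$ itself, or very near it, are permitted. For $1/N\le R\le\sqrt d$, the cost of isolation is measured by
\begin{equation}\label{eq:sigma}
\ell=\frac{R}{\sqrt k},\qquad \sigma=\frac{\min\{\ell^2,\ell^r\}}{\sqrt{dk}}.
\end{equation}

\subsection{Constant Step Size}

We use only one feature of a constant step size: distinct proposals differ by noise of size $\epsilon$ in each coordinate.

\begin{definition}\label{def:step}
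Let $1/N\le\epsilon\le1$ and $\tau=\epsilon\sqrt d/(6000k)$. A sampler has \emph{step size $\epsilon$ with exceptional probability $s$} if the following holds for each $U\in\mathcal U_r$. The run defines two lists of random points, of fixed lengths at most $N$, called \emph{proposals} and \emph{old points}. The old points include $x_0$, and:
\begin{enumerate}
\item[(i)] the difference between a proposal and any other entry of either list has a density bounded by $\epsilon^{-d}$;
\item[(ii)] with probability at least $1-s$, the output is within $\tau$ of a proposal and every query is within $\tau$ of an entry of either list.
\end{enumerate}
\end{definition}

A difference satisfies (i) if it is conditionally Gaussian with covariance at least $\epsilon^2I$. Nothing is assumed about the drift or about how the output is selected. The old points allow an arbitrary burn-in, and the tolerance $\tau$ allows consensus errors and corrector stages.

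\subsection{The Construction}\label{s:construction}

Fix $R$ and put $M=N^{2r+2}$. Let $\Gamma$ be a $k\times d$ standard Gaussian matrix conditioned on $\|\Gamma\|\le N$, and let $\nu$ be the law of $A=10\Gamma/R$. Let $\Pi$ be a Poisson process of pairs $(A,u)\in\R^{k\times d}\times\R^k$ with intensity
\[
\lambda(dA,du)=\frac MV\,\nu(dA)\,du,
\]
where $V$ is the volume of a ball of radius $\sqrt k$ in $\R^k$. For $x\in\R^d$, set $q_x(A,u)=k-|Ax-u|^2$ and define the ball, shell and core
\[
\mathsf B_x=\{q_x\ge0\},\qquad \mathsf S_x=\{0\le q_x\le1\},\qquad \mathsf C_x=\{q_x\ge2\}.
\]
Then $\lambda(\mathsf B_x)=M$ and $\mu:=\lambda(\mathsf C_x)=M(1-2/k)^{k/2}\ge M/4$.

Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $f_x=\chi(q_x)$ and $\psi(x)=\chi((36-|x|^2/d)/11)$. The random potential is
\begin{equation}\label{eq:U}
U(x)=\frac{|x|^2}{2}+a\,\psi(x)F(x),\qquad F(x)=\int f_x\,d(\Pi-\lambda),\qquad a=\frac{c_1\sigma}{\sqrt M},
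\end{equation}
with a small constant $c_1\le1$. In the bulk of the target, the derivatives of $U$ at $x$ depend only on the Poisson points in the shell $\mathsf S_x$. The value $U(x)$ also counts the points in the core $\mathsf C_x$. The target therefore prefers locations with sparse cores, and a sampler with isolated output cannot tell where they are.

\section{Convergence Analysis}

The general inequality comes first. All proofs are in Appendix~\ref{s:proofs}.

\begin{theorem}\label{th:iso}
Let $1/N\le R\le\sqrt d$. Every derivative-only sampler satisfies
\begin{equation}\label{eq:isoTV}
\rho(R)\le e^{-c\sigma t}+64\,e^{(t+1)^2}\,(\delta+e^{-d})\qquad\text{for all }0\le t\le\sqrt d,
\end{equation}
and
\begin{equation}\label{eq:isoW}
\frac{\delta_W}{\ell}+1-\rho(R)\ge\frac{c\,\sigma}{\sqrt{dk}}.
\end{equation}
\end{theorem}

Suppose that $\delta\le\delta_0$ with $e^{-d}\le\delta_0\le e^{-25}$, and that $R\ge\sqrt k$ or $r=2$. Taking $t=\frac12\sqrt{\log(1/\delta_0)}$ gives
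\begin{equation}\label{eq:exptail}
\rho(R)\le\exp\left(-\frac{cR^2}{k^{3/2}}\sqrt{\frac{\log(1/\delta_0)}{d}}\right)+128\sqrt{\delta_0}.
\end{equation}

Next we specialize to a constant step size, which forces isolation at a radius of order $\epsilon\sqrt d$.

\begin{theorem}\label{th:step}
Let $\xi=\min\{1,\epsilon\sqrt{d/k}\}^{r-2}$. Every derivative-only sampler with step size $\epsilon$ and exceptional probability $s$ satisfies
\[
\delta+s\ge c\min\left\{1,\ \frac{\xi\,\epsilon^2\sqrt d}{k^{3/2}}\right\},\qquad
\delta_W+s\,\epsilon\sqrt d\ge \frac{c\,\xi\,\epsilon^3\sqrt d}{k^{5/2}}.
\]
\end{theorem}

For $\epsilon\ge\sqrt{k/d}$ we have $\xi=1$, so additional smoothness changes only the constants. The error floor yields a lower bound on the number of iterations.

\begin{theorem}\label{th:iter}
Consider the chain~\eqref{eq:chain} with any $0<\epsilon\le1$. Let each acceptance decision be an arbitrary randomized function of the history and of all derivatives at the points $\omega^i$, $y^i$ and $(\omega^i+y^i)/2$, $i\le t$. Let $e^{-cd}\le\delta_0\le c$. If $\TV(\Law(\omega^T),\pi_U)\le\delta_0$ for every $U\in\mathcal U_r$ and every initial law bounded by $2\pi_U$, then
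\[
T\ge\frac{c}{\log^{3/2}(d/\delta_0)}\,\min\left\{\frac{\sqrt d}{\delta_0},\ \frac{d}{(\delta_0\sqrt d)^{1/r}}\right\}.
\]
\end{theorem}

Lazy MALA also has the form~\eqref{eq:chain}, with decisions based on values of $U$. On the same class and from the same initial laws it needs only $O(\sqrt d\log^3(d/\delta_0))$ iterations~\cite[Theorem 1]{wu}. At $\delta_0=d^{-1/2}$ the two costs are $\widetilde\Omega(d)$ and $\widetilde O(\sqrt d)$.

Finally we check that the total variation bounds cannot be improved in this model. Part (b) below uses an exponential time step and a second order Hermite weight, both familiar from unbiased simulation of diffusions~\cite{bally,htt}.

\begin{proposition}\label{pr:tight}
(a) The step $Y=x_0-\frac{\epsilon^2}{2}\nabla U(x_0)+\epsilon p$, with $p\sim\mathcal N(0,I)$, has step size $\epsilon$, $s=0$ and $\delta\le\epsilon^2\sqrt d$.

(b) For $2e^{-d}\le\delta_0\le1/2$, there is a sampler with one query and $\delta\le\delta_0$ such that, for all $R>0$,
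\[
\rho(R)\ge\exp\left(-4800R^2\sqrt{\frac{\log(2/\delta_0)}{d}}\right)-4e^{-2d}.
\]
\end{proposition}

Thus the exponent in~\eqref{eq:exptail} has the correct dependence on radius, dimension and accuracy, up to the factor $k^{3/2}$. Section~\ref{s:heun} shows that the Wasserstein bound of Theorem~\ref{th:step} is also attained.

\section{Examples}

We verify Definition~\ref{def:step} for four families, each run for $T$ iterations. In each case $N$ is taken at least as large as $d$, the number of queries, the lengths of the lists and the reciprocal of the step size.

\subsection{Taylor and Quadrature Adjustments}\label{s:quad}

Suppose that the decisions in~\eqref{eq:chain} use derivatives at the nodes $\omega^t+\frac in(y^t-\omega^t)$, $0\le i\le n$, together with the whole past. Taylor rules at either endpoint and the trapezoidal rule have $n=1$. Simpson's rule has $n=2$. Take the nodes with $i\ge1$ as proposals. Conditioning on the past shows that the step size is $\epsilon/n$.

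If the chain starts at $0$, add $0$ to the proposals. This is allowed because $\nabla^2U\preceq\frac32I$ bounds the density of $x_0$ by $(3/(4\pi))^{d/2}\le1$. Then $s=0$, whatever the acceptance rate.

If the chain starts at $x_0$, we can take $s$ to be the worst-case probability that it never moves. Suppose it is also Markov, with an invariant law $\hat\pi_U$. Contraction of total variation gives $\delta\le2\sup_U\TV(\hat\pi_U,\pi_U)$, so Theorem~\ref{th:step} bounds the stationary bias from below whenever $s$ is small.

\subsection{Decentralized MALA}

In the algorithm of~\cite{source}, with identity mass matrix, each of $m$ agents accepts or rejects a move $\epsilon p_i^t+\epsilon^2\mathbf g_i^{t+1}$. The tracked gradient $\mathbf g_i^{t+1}$ does not depend on the momenta drawn at time $t$. The agents then gossip with doubly stochastic weights, which preserves their mean $\bar\omega$. Give each agent the potential $U/m$, and take as proposals
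\[
\bar\omega^t+\frac1m\sum_{i\in S}\big(\epsilon p_i^t+\epsilon^2\mathbf g_i^{t+1}\big),\qquad \emptyset\ne S\subseteq\{1,\dots,m\}.
\]
There are fewer than $2^mT$ of them, and (i) holds with step size $\epsilon/m$.

Under exact averaging, as in most of the experiments in~\cite{source}, a start at $0$ gives $s=0$. For fixed $m$, the worst-case error of any agent over $\mathcal U_3$ is therefore
\[
\delta=\widetilde\Omega\big(\min\{1,\ \epsilon^2\sqrt d,\ \epsilon^3d\}\big).
\]
This remains true if the tracked second order term is replaced by any function of all derivatives seen so far.

On a general graph, fix a burn-in time $t_0$. Declare $x_0$, $\bar\omega^{t_0}$ and the earlier queries to be old points, and keep the proposals with $t\ge t_0$. The same bound then holds for $\delta+s$. Here $s$ bounds the probability that, from time $t_0$ on, either nobody accepts or some agent is farther than $\tau$ from the mean.

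\subsection{Leapfrog Hamiltonian Monte Carlo}

Consider trajectories $y_0,\dots,y_n$ of leapfrog steps of size $\epsilon$, each started with a fresh momentum $p$, where $n\epsilon\le2/3$. Put $J_i=\partial y_i/\partial p$. Then $J_0=0$ and
\[
V_i:=\frac{J_{i+1}-J_i}{\epsilon}=I-\epsilon\sum_{j=1}^i\nabla^2U(y_j)J_j.
\]
By induction, $\|J_j\|\le\frac32j\epsilon$ and $\|V_i-I\|\le\frac98(n\epsilon)^2\le\frac12$. For $i>j$, the map $p\mapsto y_i-y_j$ is therefore injective with Jacobian determinant at least $(\epsilon/2)^d$. Given the past, $y_i-y_j$ has density at most $(2\pi)^{-d/2}(2/\epsilon)^d\le\epsilon^{-d}$. Taking the trajectory points as proposals, Theorem~\ref{th:step} applies to every rule that selects the next state from the derivatives along the trajectories.

\subsection{The Heun Scheme}\label{s:heun}

Put $h=\epsilon^2/2$, define $y^t$ by~\eqref{eq:chain}, and let
\[
\omega^{t+1}=y^t-\tfrac h2\big(\nabla U(y^t)-\nabla U(\omega^t)\big),\qquad \omega^0=0.
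\]
The proposals are $0$ and the $y^t$. Assume $\epsilon^2\le c/k$ and consider the event that all $|p^t|\le3\sqrt d$. The distance $e_t$ from $\omega^t$ to the minimizer satisfies $e_0\le2\sqrt d$ and $e_{t+1}\le(1-h/4)e_t+4\epsilon\sqrt d$. Hence $he_t\le16\epsilon\sqrt d$ and
\[
|\omega^{t+1}-y^t|\le\tfrac34h\big(\tfrac32he_t+3\epsilon\sqrt d\big)\le11\epsilon^3\sqrt d\le\tau.
\]
So the scheme has step size $\epsilon$ with $s=Ne^{-2d}$.

For $h$ below a universal constant, \cite[Theorem 3.1]{heun} gives on our class
\[
W_2^2(\Law(\omega^T),\pi_U)\le Cd\,e^{-chT}+Cdh^3.
\]
Thus $\delta_W\le C\epsilon^3\sqrt d$ after $C\epsilon^{-2}\log(1/\epsilon)$ iterations. For $\sqrt{k/d}\le\epsilon\le c/\sqrt k$, Theorem~\ref{th:step} shows that the Heun scheme is optimal in $W_1$ and $W_2$, up to a factor $Ck^{5/2}$, among all derivative-only samplers with these $\epsilon$ and $s$.

\section{Perspectives and Conclusion}

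At constant step size, derivatives cannot replace the density value in the Metropolis test. No refinement of the expansion, the tracking or the analysis in~\cite{source} can bring the error below Theorem~\ref{th:step}. Higher accuracy requires either values of the potential or evaluation points at many distances from the output.

Several questions remain. Our bounds are worst-case, the hard potential depends on the step size and the budget, and structured targets may benefit from higher order rules. We have not matched the logarithmic factors, the range $\epsilon\ll d^{-1/2}$ for $r\ge3$, or the iteration count of Theorem~\ref{th:iter}. We also do not decide whether the chain of~\cite{source} is ergodic towards some biased law.

\appendix

\section{Proofs of Theoretical Results}\label{s:proofs}

We use standard facts about Poisson processes~\cite{last}. Restrictions to disjoint sets are independent. If $f$ is bounded and vanishes outside a set of finite measure, then
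\[
\E\exp\textstyle\int f\,d\Pi=\exp\int(e^f-1)\,d\lambda,
\]
and tilting the law of $\Pi$ by $\exp\int f\,d\Pi$ gives a Poisson process of intensity $e^f\lambda$. The same formula gives Bernstein's inequality: if $|f|\le b$ and $\int f^2d\lambda\le v$, then
\begin{equation}\label{eq:bern}
\PP\Big(\big|\textstyle\int f\,d(\Pi-\lambda)\big|>\sqrt{2vz}+bz\Big)\le2e^{-z}.
\end{equation}

The standard Gaussian measure $\gamma$ satisfies $\gamma(|x|>3\sqrt d)\le e^{-2d}$. A ball of radius $b\sqrt d$ has volume at most $(2\pi e\,b^2)^{d/2}$. Hence a random vector $Z$ with density at most $\epsilon^{-d}$ satisfies
\begin{equation}\label{eq:small}
\PP\big(|Z|\le\epsilon\sqrt d/40\big)\le e^{-2d}.
\end{equation}

Finally, our parameter ranges imply $dk\le N^2/2$ and
\begin{equation}\label{eq:ranges}
\begin{gathered}
N^{-2}\le\ell\le\sqrt d,\qquad N^{-2r-1}\le\sigma\le\sqrt d,\\
c_1N^{-3r-2}\le a\le1,\qquad e^{-d/2}\le e^{-k}\le N^{-3r-4}.
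\end{gathered}
\end{equation}

\subsection{Properties of the Random Potential}

The first lemma says that a distant query, or a very close one, uncovers almost none of the core.

\begin{lemma}\label{le:overlap}
If $|x-y|\ge R$, then $\lambda(\mathsf C_y\cap\mathsf B_x)\le2\mu e^{-k}$. If $|x-y|\le R/(60k)$, then $\lambda(\mathsf C_y\cap\mathsf S_x)\le2\mu e^{-k}$.
\end{lemma}

\begin{proof}
Before conditioning, $\E\|\Gamma\|^2\le kd\le N^2/2$. Conditioning on $\|\Gamma\|\le N$ therefore at most doubles probabilities. Write $x-y=|x-y|v$ with $|v|=1$. The chi-squared Chernoff bounds give
\[
\PP(|\Gamma v|^2\le k/25)\le2(e/25)^{k/2}\le2e^{-k},\qquad
\PP(|\Gamma v|^2\ge9k)\le2(9e^{-8})^{k/2}\le2e^{-k}.
\]
Under the probability measure $\lambda|_{\mathsf C_y}/\mu$, the matrix $A$ has law $\nu$.

A point of $\mathsf C_y\cap\mathsf B_x$ has $|A(x-y)|\le2\sqrt k$. If $|x-y|\ge R$, this forces $|\Gamma v|^2\le k/25$. A point of $\mathsf C_y\cap\mathsf S_x$ has
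\[
|A(x-y)|\ge\sqrt{k-1}-\sqrt{k-2}>\frac1{2\sqrt k}.
\]
If $|x-y|\le R/(60k)$, this forces $|\Gamma v|^2\ge9k$.
\end{proof}

We also need a smooth version of the core count. Put $g_x=\chi(q_x-2)$, which vanishes outside $\mathsf C_x$, and $G(x)=\int g_x\,d(\Pi-\lambda)$. Since $\|A\|$ is bounded, only finitely many bumps meet any bounded set, almost surely. Thus $F$ and $G$ are smooth.

\begin{lemma}\label{le:regular}
There is $C_0\ge1$ such that, with $L=C_0\sqrt{Mdk}$, the event
\[
\mathcal E=\big\{\|\nabla^jF(x)\|,\ \|\nabla^jG(x)\|\le L\ell^{-j}\ \text{ for all }|x|\le6\sqrt d,\ 0\le j\le r\big\}
\]
has probability at least $1-e^{-3d}$. If $c_1$ is small enough, then on $\mathcal E$ we have $U\in\mathcal U_r$ and $\pi_U(|x|>3\sqrt d)\le e^{-d}$.
\end{lemma}

\begin{proof}
We treat $F$. The argument for $G$ is identical.

\emph{A fixed point and direction.} Let $|v|=1$ and $w=Ax-u$. We have $\partial_vq_x=-2\langle w,Av\rangle$ and $\partial_v^2q_x=-2|Av|^2$, and higher derivatives vanish. For $0\le j\le r+1$, the chain rule gives
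\begin{equation}\label{eq:bump}
|\partial_v^jf_x|\le C\big(|\langle w,Av\rangle|+|Av|\big)^j\,\mathbf 1_{\mathsf B_x}\le C(N/\ell)^j\,\mathbf 1_{\mathsf B_x}.
\end{equation}
Under $\lambda|_{\mathsf B_x}/M$, the vector $w$ is uniform on the ball of radius $\sqrt k$ and independent of $A$. Its one-dimensional marginals have $2j$-th moment $(2j-1)!!\prod_{i=1}^j\frac{k}{k+2i}\le C$. Also $\E|Av|^{2j}\le C(k/R^2)^j=C\ell^{-2j}$. Hence
\[
\int|\partial_v^jf_x|^2\,d\lambda\le CM\ell^{-2j}.
\]
Apply~\eqref{eq:bern} with $z=C_1dk$, and note that $N^rdk\le\sqrt{Mdk}$. For $j\le r$ we obtain
\begin{equation}\label{eq:point}
|\partial_v^jF(x)|\le CC_1\ell^{-j}\sqrt{Mdk}
\end{equation}
except with probability $2e^{-C_1dk}$, for any $C_1\ge1$.

\emph{All points and directions.} Let $\eta=N^{-3r-3}$. Take an $\ell\eta$-net of the ball $\{|x|\le6\sqrt d\}$ and an $\eta$-net of the unit sphere, each with at most $e^{Cdk}$ elements. If $|x-x'|\le\ell\eta$, then $|A(x-x')|\le1/\sqrt k$, so
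\[
\mathsf B_x\subseteq\{|Ax'-u|\le\sqrt k\,(1+1/k)\}.
\]
The set on the right has measure at most $3M$. It contains more than $10M$ points of $\Pi$ with probability at most $e^{3M(e-1)-10M}\le e^{-M}$.

Choose $C_1$ large and take a union bound. Except with probability $e^{-3d}/2$, inequality~\eqref{eq:point} holds on the nets and $\Pi(\mathsf B_x)\le10M$ throughout the ball. By translation invariance in $u$, the integral $\int f_x\,d\lambda$ does not depend on $x$. So~\eqref{eq:bump} and polarization give $\|\nabla^jF\|\le CM(N/\ell)^j$ on the ball for $1\le j\le r+1$. Moving $x$ and $v$ to their nearest net points then changes $\partial_v^jF(x)$ by at most
\[
CMN^{r+1}\eta\,\ell^{-j}=C\ell^{-j}\qquad(0\le j\le r).
\]
Polarization now proves the first assertion.

\emph{Membership in the class.} The cutoff $\psi$ vanishes for $|x|\ge6\sqrt d$, and $\|\nabla^j\psi\|\le Cd^{-j/2}\le C\ell^{-j}$. Since $aL=C_0c_1\min\{\ell^2,\ell^r\}$, the product rule gives, for small $c_1$,
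\[
\|\nabla^j(a\psi F)\|\le\tfrac12\min\{\ell^2,\ell^r\}\,\ell^{-j}\qquad\text{on }\R^d,\quad0\le j\le r.
\]
The right side is at most $1/2$ for $j\ge2$ and at most $\sqrt d$ for $j=1$, so $U\in\mathcal U_r$. For $j=0$ it is at most $d/2$. Hence $\pi_U\le e^d\gamma$, which gives the tail bound.
\end{proof}

\subsection{The Cost of Isolation}

\begin{proof}[Proof of Theorem~\ref{th:iso}]
Write $\rho=\rho(R)$.

\emph{Step 1: planting the initial sample.} Define a law $\Q$ as follows. Draw $x_0$ from $\gamma$ conditioned on $|x_0|\le3\sqrt d$. Given $x_0$, draw a Poisson process $\Pi$ of intensity $e^{-af_{x_0}}\lambda$. Then run the sampler with this $x_0$ on the potential~\eqref{eq:U}.

Given $x_0$, the density of $\Pi$ relative to its original law is $e^{-aF(x_0)}/\E e^{-aF(x_0)}$. Its second moment is
\[
\exp\int(1-e^{-af_{x_0}})^2d\lambda\le e^{a^2M}\le e^d.
\]
Lemma~\ref{le:regular} and Cauchy--Schwarz give $\Q(\mathcal E^c)\le e^{-d}$.

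The normalizer $\E e^{-aF(x)}$ does not depend on $x$, and $\psi(x_0)=1$. By Bayes' rule, the law of $x_0$ given $\Pi$ is $\pi_U$ conditioned on $|x|\le3\sqrt d$. On $\mathcal E$, this is within $e^{-d}$ of $\pi_U$ in total variation. The whole run is then within $e^{-d}$ of a run supplied with an exact sample. Consequently
\begin{gather}
\Q(Y\text{ is $R$-isolated})\ge\rho-2e^{-d},\label{eq:Qiso}\\
\TV\big(\Law_\Q(\Pi,Y),\Law_\Q(\Pi,x_0)\big)\le\delta':=\delta+3e^{-d}.\label{eq:QTV}
\end{gather}

\emph{Step 2: what the sampler has seen.} Put $E_0=\mathsf B_{x_0}$ and
\[
E_i=\begin{cases}E_{i-1}\cup\mathsf S_{x_i},&|x_i|\le5\sqrt d,\\ E_{i-1}\cup\mathsf B_{x_i},&|x_i|>5\sqrt d.\end{cases}
\]
Let $\mathcal F_i$ be generated by the seed, $x_0$ and the restrictions of $\Pi$ to $E_0,\dots,E_i$. All derivatives of $f_x$ of positive order vanish outside $\mathsf S_x$. On $\{|x|\le5\sqrt d\}$, the cutoff $\psi$ equals $1$ and its derivatives vanish. So the answer to query $i$ is $\mathcal F_i$-measurable, as is the next query. The output is $\mathcal F_N$-measurable.

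Given $\mathcal F_i$, the restriction of $\Pi$ to $E_i^c$ is Poisson with intensity $\lambda$. For $i=0$ this holds because $f_{x_0}$ vanishes outside $E_0$. It passes from $i$ to $i+1$ because $E_{i+1}$ is determined by $\mathcal F_i$ and disjoint restrictions are independent.

Let $\mathcal I\in\mathcal F_N$ be the event that $Y$ is $R$-isolated and $|Y|\le4\sqrt d$. On $\mathcal I$, the point $x_0$ is at distance at least $R$ from $Y$. Each query is either that far away or within $R/(60k)$ of $Y$. In the second case $|x_i|\le5\sqrt d$, so only its shell was revealed. Lemma~\ref{le:overlap} and~\eqref{eq:ranges} give
\begin{equation}\label{eq:hidden}
\lambda(\mathsf C_Y\cap E_N)\le2(N+1)\mu e^{-k}\le a\mu/64\qquad\text{on }\mathcal I.
\end{equation}

\emph{Step 3: total variation.} Put $\mu_0=\mu e^{-a}$ and $\mu_1=\mu e^{-a/2}\ge M/8$. Since $f_{x_0}=1$ on $\mathsf C_{x_0}$, the count $\Pi(\mathsf C_{x_0})$ is Poisson with mean $\mu_0$. On $\mathcal I$ and given $\mathcal F_N$, the count $\Pi(\mathsf C_Y\setminus E_N)$ is Poisson with mean at least $\mu(1-a/64)\ge\mu_1$.

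Let $\alpha_i$ be the probability that a Poisson variable of mean $\mu_i$ is at least $n_*=\mu_1+t\sqrt{\mu_1}$. By~\eqref{eq:Qiso} and~\eqref{eq:QTV}, $\Q(\mathcal I)\ge\rho-2e^{-d}-\delta'$. Using~\eqref{eq:QTV} again,
\begin{equation}\label{eq:compare}
(\rho-2e^{-d}-\delta')\,\alpha_1\le\Q\big(\Pi(\mathsf C_Y)\ge n_*\big)\le\alpha_0+\delta'.
\end{equation}
The ratio of the two Poisson probabilities at $n$ is $e^{\mu_1-\mu_0-an/2}\le e^{-a(n-\mu_1)/2}$. Therefore
\[
\alpha_0/\alpha_1\le e^{-at\sqrt{\mu_1}/2}\le e^{-c\sigma t}.
\]
From $n!\le e\sqrt n\,(n/e)^n$ and $\log z\le z-1$ we get
\[
e^{-\mu_1}\frac{\mu_1^n}{n!}\ge\frac{1}{e\sqrt n}\exp\Big(-\frac{(n-\mu_1)^2}{\mu_1}\Big).
\]
The interval $[n_*,n_*+\sqrt{\mu_1}]$ contains at least $\sqrt{\mu_1}/2$ integers, all at most $2\mu_1$. Summing over them gives $\alpha_1\ge\frac18e^{-(t+1)^2}$. Dividing~\eqref{eq:compare} by $\alpha_1$ yields
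\[
\rho\le e^{-c\sigma t}+8e^{(t+1)^2}(2\delta+8e^{-d}),
\]
which implies~\eqref{eq:isoTV}.

\emph{Step 4: Wasserstein distance.} Let $\theta(y)=\min\{1,(4-|y|/\sqrt d)_+\}$ and $\varphi=\theta G$. On $\mathcal E$, the function $\varphi$ is bounded by $L$ and is $2L/\ell$-Lipschitz. Conditioning on $\Pi$ as in Step 1 gives
\begin{equation}\label{eq:Wupper}
\E_\Q\big[(\varphi(Y)-\varphi(x_0))\mathbf 1_{\mathcal E}\big]\le2L\delta_W/\ell+4Le^{-d}.
\end{equation}

We have $\int g_x\,d\lambda\ge M(1-3/k)^{k/2}\ge M/8$. Given $x_0$, the variable $\varphi(x_0)=G(x_0)$ thus has mean $-(1-e^{-a})\int g_{x_0}d\lambda\le-aM/16$ and variance at most $M$. By Cauchy--Schwarz,
\[
\E_\Q[\varphi(x_0)\mathbf 1_{\mathcal E}]\le-aM/32+\sqrt M\,e^{-d/2}.
\]

Let $Z=\int_{E_N^c}g_Y\,d(\Pi-\lambda)$. Given $\mathcal F_N$, it has mean zero and variance at most $M$. On $\mathcal I$ we have $G(Y)\ge Z-aM/64$, by~\eqref{eq:hidden} and $g_Y\ge0$. Also $\E_\Q[\theta(Y)Z\mathbf 1_{\mathcal I}]=0$, and $\varphi(Y)=0$ when $|Y|>4\sqrt d$. Cauchy--Schwarz and~\eqref{eq:Qiso} give
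\[
\E_\Q[\varphi(Y)\mathbf 1_{\mathcal E}]\ge-\sqrt M\,e^{-d/2}-aM/64-L(1-\rho+2e^{-d}).
\]
Insert the last two displays into~\eqref{eq:Wupper} and divide by $L$:
\[
\frac{c_1\sigma}{64C_0\sqrt{dk}}\le\frac{2\delta_W}{\ell}+1-\rho+8e^{-d/2}.
\]
By~\eqref{eq:ranges}, the last term is at most half of the left side. This proves~\eqref{eq:isoW}.
\end{proof}

\subsection{Constant Step Size and Iteration Counts}

\begin{proof}[Proof of Theorem~\ref{th:step}]
Take $R=\epsilon\sqrt d/50$, so that $2\tau=R/(60k)$. There are at most $2N^2$ differences in Definition~\ref{def:step}(i). By~\eqref{eq:small}, they all have norm above $5R/4$, except with probability $2N^2e^{-2d}\le e^{-d}$.

Suppose that this event and the one in (ii) both occur, and let $z$ be a proposal within $\tau$ of $Y$. A query within $\tau$ of $z$ is within $2\tau$ of $Y$. Every other query, and $x_0$, is at distance at least $5R/4-2\tau\ge R$ from $Y$. Hence $\rho(R)\ge1-s-e^{-d}$.

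Now apply~\eqref{eq:isoTV} with $t=1$, and~\eqref{eq:isoW}. Absorbing the terms $e^{-d}$ by~\eqref{eq:ranges}, we get
\[
\delta+s\ge c\min\{1,\sigma\},\qquad \delta_W+\ell s\ge c\,\ell\sigma/\sqrt{dk}.
\]
The theorem follows from $\ell=\epsilon\sqrt{d/k}/50$ and $\sigma\ge c\,\xi\epsilon^2\sqrt d/k^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iter}]
Start the chain at $\omega^0\sim\pi_U$. If $\pi_U(D)=1/2$, the hypothesis applies to $\pi_U$ conditioned on $D$ and on $D^c$. Therefore
\begin{equation}\label{eq:side}
\PP\big(\mathbf 1_D(\omega^T)=\mathbf 1_D(\omega^0)\big)\le\tfrac12+\delta_0.
\end{equation}

\emph{The chain must move.} Partition $\R^d$ into $2n$ cells of equal mass, and let $D$ be the union of $n$ cells chosen uniformly at random. Any two points lie on the same side of $D$ with probability at least $(n-1)/(2n-1)$, and equal points always do. Averaging~\eqref{eq:side} and letting $n\to\infty$ gives $\PP(\omega^T=\omega^0)\le2\delta_0$.

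\emph{Small steps are slow.} Take $U=|x|^2/2$. Whatever the decisions,
\[
\omega^T=b\,\omega^0+\epsilon\sum_{t<T}b_tp^t,\qquad 1-T\epsilon^2/2\le b\le1,\quad 0\le b_t\le1.
\]
The Gaussian matrix with columns $p^t$ has expected norm at most $\sqrt T+\sqrt d$~\cite[Theorem 7.3.1]{vershynin}. Hence
\[
\E|\omega^T-\omega^0|\le\tfrac12T\epsilon^2\sqrt d+\epsilon\sqrt T(\sqrt T+\sqrt d).
\]
By~\eqref{eq:side}, each coordinate changes sign with probability at least $1/2-\delta_0$. Since $\PP(|\omega^0_j|\le1/4)\le1/5$, for $\delta_0\le1/20$ each coordinate moves by at least $1/4$ with probability at least $1/4$. Comparing the Euclidean and $\ell_1$ norms gives $\E|\omega^T-\omega^0|\ge\sqrt d/16$. Thus
\begin{equation}\label{eq:slow}
T\ge\frac{c\,d}{\max\{\epsilon^2d,\ \epsilon\sqrt d\}}.
\end{equation}

\emph{Large steps are inaccurate.} We may assume $T\le d/\delta_0$. Take $N=\lceil3d/\delta_0\rceil$, which satisfies $k\le d/2$ because $\delta_0\ge e^{-cd}$. If $\epsilon<2/N$, then~\eqref{eq:slow} already proves the claim. Otherwise, by Section~\ref{s:quad}, the chain has step size $\epsilon/2$ with $s=2\delta_0$. Put $l=\epsilon\sqrt{d/k}$. Since $\delta_0$ is small, Theorem~\ref{th:step} gives $\min\{l^2,l^r\}\le C\delta_0\sqrt{dk}$. Treating $l\ge1$ and $l<1$ separately,
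\[
\max\{\epsilon^2d,\epsilon\sqrt d\}\le k\max\{l^2,l\}\le Ck^{3/2}\max\big\{\delta_0\sqrt d,\ (\delta_0\sqrt d)^{1/r}\big\}.
\]
Substituting into~\eqref{eq:slow} completes the proof.
\end{proof}

\subsection{Tightness}

\begin{proof}[Proof of Proposition~\ref{pr:tight}]
Let $x_0\sim\pi_U$ and $p\sim\gamma$ be independent. Put
\[
H=\nabla^2U(x_0),\qquad \aleph=p^THp-\tr H,\qquad Y_t=x_0-t\nabla U(x_0)+\sqrt{2t}\,p.
\]
For $\phi\in C_c^\infty$ with $|\phi|\le1$, let $\Phi(t)=\E\phi(Y_t)$. Then
\begin{equation}\label{eq:ibp}
\begin{aligned}
\Phi'(t)&=\E\big[\Delta\phi(Y_t)-\langle\nabla U(x_0),\nabla\phi(Y_t)\rangle\big]\\
&=t\,\E\tr\big(H\nabla^2\phi(Y_t)\big)=\tfrac12\E[\aleph\,\phi(Y_t)].
\end{aligned}
\end{equation}
The second equality integrates by parts in $x_0$, using $\partial Y_t/\partial x_0=I-tH$. The third integrates by parts twice in $p$. Since $\E\aleph^2=2\E\tr H^2\le9d/2$, integration over $[0,\epsilon^2/2]$ proves the bound in (a). The step size there is verified by taking $Y$ as the only proposal.

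For (b), put $b=\log(2/\delta_0)\in[1,d]$ and $h=1/(6\sqrt{db})$. Let $\Theta$ be an independent exponential variable of mean $h$, and let $w=1-h\aleph/2$. Since $\E\Phi(\Theta)=\Phi(0)+h\E\Phi'(\Theta)$, identity~\eqref{eq:ibp} gives
\[
\E[w\,\phi(Y_\Theta)]=\int\phi\,d\pi_U.
\]
Let $\bar w$ be $w$ clipped to $[0,2]$. The sampler queries at $x_0$ and draws momenta, accepting each with probability $\bar w/2$. It outputs $Y_\Theta$ computed from the first accepted momentum. Given $x_0$, that momentum has density $\bar w/\E_p\bar w$ relative to $\gamma$.

For a standard normal $g$ and $|z|\le1/4$ we have $\E e^{z(g^2-1)}\le e^{2z^2}$. Diagonalize $H$ and use $\frac32bh\le\frac14$ to obtain $\E_pe^{\pm bh\aleph}\le e^{b/8}$. It follows that
\[
\E_p|w-\bar w|=\E_p\big(|h\aleph/2|-1\big)_+\le\E_pe^{2b(|h\aleph/2|-1)}\le2e^{-b}=\delta_0.
\]
As $\E_pw=1$, we get $\E_p\bar w\ge1/2$ and
\[
\E_p\Big|\frac{\bar w}{\E_p\bar w}-w\Big|\le|1-\E_p\bar w|+\E_p|\bar w-w|\le2\delta_0.
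\]
Hence $\delta\le\delta_0$.

Given $x_0$ and $\Theta$, the displacement $Y-x_0$ has density at most $4(2\Theta)^{-d/2}$. By the volume bound behind~\eqref{eq:small}, its norm exceeds $\sqrt{2\Theta d}/40$ except with probability $4e^{-2d}$. The only query is $x_0$, so
\[
\rho(R)\ge\PP(\Theta\ge800R^2/d)-4e^{-2d}=\exp\big(-4800R^2\sqrt{b/d}\big)-4e^{-2d}.\qedhere
\]
\end{proof}

\end{document}
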